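# Improvement sets that make the solution sets of set-valued vector equilibrium problems connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the improvement sets $E$ for which the solution sets of every continuous concave–convex set-valued vector equilibrium problem on a compact convex set are connected, or path-connected. Suppose that $E$ lies in a solid ordering cone that has a base and has dimension at least two. The weakly efficient and Henig efficient solution sets are always connected exactly when $\operatorname{int}E$ is convex. They, and the Benson proper efficient solution set, are always path-connected exactly when, in addition, $0\notin\operatorname{cl}E$. For efficient solutions, both characterizations hold after adding a condition on the faces of the cone. For weakly efficient solutions we also treat arbitrary improvement sets. The underlying connectedness theorem allows noncompact feasible sets and contains a theorem of Liang, Wan and Zhang, without requiring a strong solution.

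**MSC:** 90C29; 49J40; 54D05

**Keywords:** Set-valued vector equilibrium problems; Improvement sets; Scalarization; Connectedness; Path-connectedness

## 1 Introduction

Improvement sets allow exact and approximate solutions of vector problems to be studied together. They were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. Chen et al. [3] used them to formulate and scalarize vector equilibrium problems.

Connectedness of the solution sets of vector equilibrium problems was proved under compactness and monotonicity assumptions by Gong [4], Gong and Yao [5] and Chen et al. [6, 7]. Han and Huang [8, 9] treated exact and approximate solutions of set-valued problems under other hypotheses. Xu and Zhang [10] obtained connectedness and path-connectedness results by nonlinear scalarization. Peng et al. [11] considered Ky Fan inequalities defined by addition-invariant sets, and Han [12] considered optimal points with respect to improvement sets. Recently, Hieu [13] proved connectedness of weak Pareto sets of convex polynomial problems without boundedness. These works give sufficient conditions. To our knowledge, the improvement sets that guarantee connectedness have not been characterized.

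The closest result is due to Liang, Wan and Zhang [14, Theorem 4.3]. Let $C$ be the ordering cone and $E\subset C$. They obtain connectedness of the weakly, Henig and Benson efficient solution sets when the bifunction $F$ is $C$-concave in its first variable, nearly $E$-subconvexlike in its second, and
$$M=\{x\in A: F(x,y)\subset E\ \text{ for all }y\in A\}\neq\emptyset .$$
They leave efficient solutions open. The assumption $M\ne\emptyset$ is strong: a point of $M$ solves all scalarized problems at once. It also fails whenever $0\in F(x,x)$ for all $x$.

In this paper, we first replace the point of $M$ by a compact convex set of candidate solutions, called a core (Theorems 4.3 and 4.5). A core exists if $M\neq\emptyset$. It also exists for every *regular* problem, that is, every continuous, compact-valued, concave–convex problem on a compact convex set with $0\in F(x,x)\subset C$.

Our main result, Theorem 4.9, gives necessary and sufficient conditions on $E\subset C$ for connectedness and path-connectedness in all regular problems. It assumes that $C$ has a base and dimension at least two, and it covers efficient solutions. Its connectedness statement for Benson solutions requires a compact base. Theorem 4.11 removes the restrictions on $E$, the base and the dimension for weakly efficient solutions.

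## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff locally convex spaces. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and fix $c\in\operatorname{int}C$. For $I\subset\mathbb R$ and $N\subset Y$, write $IN=\{tz:t\in I,\ z\in N\}$ and $\operatorname{cone}N=[0,\infty)N$.

Let $C^*=\{\varphi\in Y^*:\varphi\ge0\text{ on }C\}$. Its nonzero members are positive on $\operatorname{int}C$. A *base* of $C$ is a convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. For a base $B$, the set $B^{st}=\{\varphi\in Y^*:\inf\varphi(B)>0\}$ is nonempty, and its members are positive on $C\setminus\{0\}$.

Throughout, $E\subset Y$ is an *improvement set*: $E\neq\emptyset$, $0\notin E$ and $E+C=E$. We use the elementary identities
$$\operatorname{int}E=E+\operatorname{int}C=\operatorname{cl}E+\operatorname{int}C,\qquad \operatorname{cl}E=\operatorname{cl}\operatorname{int}E. \tag{1}$$
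Put $\sigma(\varphi)=\inf\varphi(E)$ and $E^+=\{\varphi\in Y^*:\sigma(\varphi)\ge0\}$. If $\sigma(\varphi)>-\infty$, then $\varphi\in C^*$. If $E\subset C$, then $E^+=C^*$ and $[1,\infty)E=E$.

Let $A\subset X$ be nonempty and convex, and let $F:A\times A\rightrightarrows Y$ have nonempty values. Write
$$F(x,A)=\bigcup_{y\in A}F(x,y),\qquad Q(x)=\operatorname{cl}\operatorname{cone}(F(x,A)+E).$$
The map $F(x,\cdot)$ is *nearly $E$-subconvexlike* if $Q(x)$ is convex. By (1), this holds whenever $F(x,A)+C$ and $\operatorname{int}E$ are convex.

**Definition 2.1** ([14]) The sets of efficient, weakly efficient and Benson proper efficient solutions are
$$\begin{aligned}
\mathrm{Ef}&=\{x\in A:F(x,A)\cap(-E)=\emptyset\},\\
\mathrm{We}&=\{x\in A:F(x,A)\cap(-\operatorname{int}E)=\emptyset\},\\
\mathrm{Be}&=\{x\in A:Q(x)\cap(-C)=\{0\}\}.
\end{aligned}$$
Given a base $B$, a point $x\in A$ is Henig efficient, written $x\in\mathrm{He}$, if $Q(x)\cap(-\operatorname{cone}(B+U))=\{0\}$ for some open convex neighborhood $U$ of $0$ with $0\notin B+U$.

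The set $P_U=(0,\infty)(B+U)$ is open and convex, so the last equality is equivalent to $(F(x,A)+E)\cap(-P_U)=\emptyset$. Similarly, by (1), $x\in\mathrm{We}$ if and only if $Q(x)\cap(-\operatorname{int}C)=\emptyset$. We have $\mathrm{He}\subset\mathrm{Be}\subset\mathrm{We}$ and $\mathrm{Ef}\subset\mathrm{We}$.

From now on, **$F(\cdot,y)$ is $C$-concave** for every $y\in A$:
$$F(tx_1+(1-t)x_2,y)\subset tF(x_1,y)+(1-t)F(x_2,y)+C\qquad(x_1,x_2\in A,\ t\in[0,1]).$$

**Definition 2.2** The problem $(A,F)$ is *regular* if, in addition:

- $A$ is compact;
- $F$ is upper and lower semicontinuous with compact values;
- $0\in F(x,x)\subset C$ for all $x\in A$;
- each $F(x,\cdot)$ is $C$-convex, that is, $tF(x,y_1)+(1-t)F(x,y_2)\subset F(x,ty_1+(1-t)y_2)+C$ for $y_1,y_2\in A$ and $t\in[0,1]$.

For fixed $Y$, $C$ and $E$, we say that a property holds *always* if it holds for every regular problem, in every space $X$.

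In a regular problem, $F(x,A)$ is compact and $F(x,A)+C$ is convex.

A set is *polygonally connected* if any two of its points are joined within it by finitely many consecutive segments. The empty set counts as polygonally connected, hence also as path-connected and connected.

**Lemma 2.3** (Fan [15]) *Let $A$ be compact. Let $g:A\times A\to\mathbb R$ be lower semicontinuous in the first variable and concave in the second, with $g(y,y)\le0$ for all $y$. Then some $u\in A$ satisfies $g(u,y)\le0$ for all $y\in A$.*

We write
$$D=[1,\infty)\operatorname{int}E$$
for the set known as the shadow, or co-radiant hull, of $\operatorname{int}E$. It is an open improvement set with $D^+=E^+$. A balanced neighborhood of $0$ that misses $E$ also misses $D$, so $0\in\operatorname{cl}D$ if and only if $0\in\operatorname{cl}E$. If $E\subset C$, then $D=\operatorname{int}E$.

**Lemma 2.4** *In a regular problem, $x\in\mathrm{We}$ if and only if $F(x,A)\cap(-D)=\emptyset$.*

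*Proof* Sufficiency is clear. Suppose that $-\tau d\in F(x,A)$ with $\tau\ge1$ and $d\in\operatorname{int}E$. The convex set $F(x,A)+C$ contains $0$, and hence contains $-d$. Thus $F(x,A)$ meets $-d-C\subset-\operatorname{int}E$. □

## 3 Scalarization

For $\varphi\in C^*$, define
$$p_\varphi(x,y)=\sup_{z\in F(x,y)}(-\varphi(z)),\qquad h(x,\varphi)=\sup_{y\in A}p_\varphi(x,y).$$
Both functions take values in $(-\infty,+\infty]$ and are convex in $x$ and sublinear in $\varphi$. The function $\sigma$ is superlinear and is finite on $E^+$. The sets
$$V_\varphi=\{x\in A:h(x,\varphi)\le\sigma(\varphi)\},\qquad V^<_\varphi=\{x\in A:h(x,\varphi)<\sigma(\varphi)\}$$
are convex, and $V_\varphi^<\subset\mathrm{Ef}$.

**Theorem 3.1** *Suppose that every $F(x,\cdot)$ is nearly $E$-subconvexlike, and that either $E\subset C$ or $0\in F(x,x)$ for all $x$. Then*
$$\mathrm{We}=\bigcup_{\varphi\in E^+\setminus\{0\}}V_\varphi,\qquad\text{and, if }C\text{ has a base }B,\qquad \mathrm{He}=\bigcup_{\varphi\in E^+\cap B^{st}}V_\varphi .$$
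*The inclusions "$\supset$" hold without these suppositions. If $B$ is compact, then $\mathrm{Be}=\mathrm{He}$.*

*Proof* Observe that $x\in V_\varphi$ if and only if $\varphi\ge0$ on $Q(x)$. A functional is positive on $\operatorname{int}C$ exactly when it belongs to $C^*\setminus\{0\}$. It is positive on some $P_U$ exactly when it belongs to $B^{st}$. This gives "$\supset$".

Conversely, separate the convex cone $Q(x)$ from $-\operatorname{int}C$, or from $-P_U$. We obtain $x\in V_\varphi$ with $\varphi\in C^*\setminus\{0\}$, or $\varphi\in B^{st}$, respectively. If $E\subset C$, then $\varphi\in E^+$. If $0\in F(x,x)$, then $\sigma(\varphi)\ge h(x,\varphi)\ge0$, so again $\varphi\in E^+$.

Finally, let $B$ be compact and $x\in\mathrm{Be}$. The closed cone $Q(x)$ misses $-B$, so it misses $-(B+U)$ for some $U$. Hence $x\in\mathrm{He}$. □

*Remark 3.2* This is essentially [14, Theorems 3.1 and 3.4]; see also [3]. The proof is included for completeness.

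**Definition 3.3** A nonempty compact convex set $K\subset A$ is a *core* of $F$ if:

(K1) for each $\varphi\in C^*$, the functions $p_\varphi(\cdot,y)$, $y\in A$, restricted to $K$, are real-valued and equicontinuous;

(K2) for all $\varphi,\psi\in C^*$ there is $u\in K$ with $p_\varphi(u,y)+p_\psi(u,y)\le0$ for all $y\in A$.

For single-valued $F$, condition (K2) says that every exact scalarized problem has a solution in $K$. The solution may depend on the weight.

**Lemma 3.4**

(i) *If $F(\bar x,A)\subset C$, then $\{\bar x\}$ is a core.*

(ii) *If $(A,F)$ is regular, then $A$ is a core and each $h(\cdot,\varphi)$ is continuous.*

(iii) *If $K$ is a core and $\varphi\in C^*$, then $h(\cdot,\varphi)$ is finite on $K$, and $h(u,\varphi)\le0$ for some $u\in K$.*

*Proof* Part (i) is immediate.

(ii) Each $p_\varphi$ is continuous on the compact set $A\times A$. This gives (K1) and the continuity of $h(\cdot,\varphi)$. Moreover, $p_\varphi$ is concave in $y$ and vanishes on the diagonal. Lemma 2.3, applied to $p_\varphi+p_\psi$, gives (K2).

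(iii) Condition (K2) with $\psi=0$ gives $u$. By (K1), the set where $h(\cdot,\varphi)$ is finite is open and closed in the connected set $K$. □

## 4 Connectedness of the solution sets

Let $\Lambda$ denote either $E^+\setminus\{0\}$ or $E^+\cap B^{st}$. In both cases $\Lambda$ is convex and $\Lambda+E^+\subset\Lambda$. The set $\Lambda_+=\{\varphi\in\Lambda:\sigma(\varphi)>0\}$ is also convex. Put
$$S=\bigcup_{\varphi\in\Lambda_+}V^<_\varphi,\qquad T=\{x\in A:\ \forall\rho>1\ \exists\varphi\in\Lambda_+,\ h(x,\varphi)<\rho\,\sigma(\varphi)\}.$$

The main difficulty comes from weights with $\sigma(\varphi)=0$, whose scalar problems allow no error. Part (ii) of the next lemma handles them. Its point $u$ is a limit of the kind used in viscosity selection [16] (see also [13]). We show that a whole segment leads from this limit into $S$.

**Lemma 4.1** *Suppose that $F$ has a core $K$ and $0\notin\operatorname{cl}\operatorname{conv}E$. Then:*

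(i) *$S$ is polygonally connected.*

(ii) *For every $\varphi\in\Lambda$ there are $u\in V_\varphi$ and $v\in K$ such that $(1-\theta)u+\theta v\in S$ for all $\theta\in(0,1]$.*

*Proof* (i) Let $x_i\in V^<_{\varphi_i}$ with $\varphi_i\in\Lambda_+$ for $i=0,1$, and put $\varphi_t=(1-t)\varphi_0+t\varphi_1$. For $u\in K$, the function $t\mapsto h(u,\varphi_t)-\sigma(\varphi_t)$ is finite and convex on $[0,1]$, hence upper semicontinuous. So the sets $O_u=\{t:u\in V^<_{\varphi_t}\}$ are open in $[0,1]$. They cover $[0,1]$ by Lemma 3.4(iii).

There is therefore a finite chain $O_{u_1},\dots,O_{u_n}$ from $0$ to $1$ in which consecutive sets meet. Any two consecutive points of $x_0,u_1,\dots,u_n,x_1$ lie in a common convex set $V^<_{\varphi_t}\subset S$.

(ii) By separation, choose $\psi$ with $\varepsilon:=\sigma(\psi)>0$. Write $a=p_\varphi$ and $b=p_\psi$. By (K2) there are $u_n\in K$ with
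$$a(u_n,y)+\tfrac1n\,b(u_n,y)\le0\qquad(y\in A).$$
Let $u\in K$ be a cluster point of $(u_n)$. For fixed $y$, the function $a(\cdot,y)$ is continuous and $b(\cdot,y)$ is bounded on $K$. Hence $a(u,y)\le0$, and $u\in V_\varphi$.

By (K1), choose $n$ with $b(u,y)-b(u_n,y)\le\varepsilon/2$ for all $y\in A$. Put $v=u_n$, $\lambda=1/n$ and $x_\theta=(1-\theta)u+\theta v$. For $\theta\in(0,1]$ and $y\in A$,
$$\begin{aligned}
p_{\varphi+\theta\lambda\psi}(x_\theta,y)
&\le(1-\theta)a(u,y)+\theta a(v,y)+\theta\lambda\big[(1-\theta)b(u,y)+\theta b(v,y)\big]\\
&\le\theta\lambda(1-\theta)\big[b(u,y)-b(v,y)\big]\le\theta\lambda\varepsilon/2 .
\end{aligned}$$
On the other hand, $\sigma(\varphi+\theta\lambda\psi)\ge\theta\lambda\varepsilon>0$. Thus $x_\theta\in S$. □

The next proof uses Browder's partition-of-unity selection argument [17] twice.

**Lemma 4.2** *Suppose that $F$ has a core $K$. Let $Z\subset T$ be nonempty and metrizable, with $h(\cdot,\varphi)|_Z$ upper semicontinuous for all $\varphi\in\Lambda_+$. Then the inclusion $Z\to A$ is homotopic to a constant map, by a homotopy whose values at positive times lie in $S$.*

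*Proof* The open sets
$$\{(x,t)\in Z\times(0,1]:h(x,\varphi)<(1+t/2)\sigma(\varphi)\},\qquad\varphi\in\Lambda_+,$$
cover the metrizable space $Z\times(0,1]$. Average the corresponding weights by a subordinate locally finite partition of unity. Since $h(x,\cdot)$ is convex and $\sigma$ is concave, we obtain $\varphi_{x,t}\in\Lambda_+$ with
$$h(x,\varphi_{x,t})<(1+t/2)\,\sigma(\varphi_{x,t}). \tag{2}$$
Fix $\psi\in\Lambda_+$, and put $\varphi_{x,t}=(2-t)\varphi_{x,1}+(t-1)\psi$ for $1\le t\le2$.

Locally on $Z\times(0,2]$, the weight $\varphi_{x,t}$ is a convex combination of finitely many fixed weights, with continuous coefficients. A finite convex function on a simplex is upper semicontinuous [18, Theorem 10.2]. By Lemma 3.4(iii), the sets
$$\{(x,t):h(u,\varphi_{x,t})<\sigma(\varphi_{x,t})/2\},\qquad u\in K,$$
therefore form an open cover of $Z\times(0,2]$. A second partition of unity gives a continuous map $s:Z\times(0,2]\to K$ with
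$$h(s(x,t),\varphi_{x,t})<\sigma(\varphi_{x,t})/2. \tag{3}$$

Define $H(x,0)=x$, $H(x,t)=(1-t)x+t\,s(x,t)$ for $0<t\le1$, and $H(x,t)=s(x,t)$ for $1\le t\le2$. This map is continuous at $t=0$ because $K$ is bounded. Since $(1-t)(1+t/2)+t/2=1-t^2/2$, inequalities (2) and (3) give $H(x,t)\in S$ for $t>0$. Finally, $H(Z\times\{2\})$ lies in the convex set $V^<_\psi\subset S$, within which we contract it linearly. □

For contractibility we shall use the condition
$$A\text{ is metrizable, and }h(\cdot,\varphi)\text{ is upper semicontinuous on }A\text{ for all }\varphi\in C^*. \tag{4}$$

**Theorem 4.3** *Suppose that $F$ has a core, that every $F(x,\cdot)$ is nearly $E$-subconvexlike, and that either $E\subset C$ or $0\in F(x,x)$ for all $x$. Let $W=\mathrm{We}$ and $\Lambda=E^+\setminus\{0\}$, or let $C$ have a base $B$, with $W=\mathrm{He}$ and $\Lambda=E^+\cap B^{st}$. Then:*

(i) *$W$ is connected.*

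(ii) *If $0\notin\operatorname{cl}\operatorname{conv}E$, then $W$ is polygonally connected.*

(iii) *If $\Lambda\ne\emptyset$, $\sigma>0$ on $\Lambda$, and (4) holds, then $W$ is contractible.*

*If $B$ is compact, the statements about $\mathrm{He}$ also hold for $\mathrm{Be}$.*

*Proof* By Theorem 3.1, $W=\bigcup_{\varphi\in\Lambda}V_\varphi$, and $\mathrm{Be}=\mathrm{He}$ when $B$ is compact.

(i) We adapt the classical argument for parametrized solution sets (cf. [19, 4]). Suppose that $W$ is the disjoint union of nonempty relatively closed sets $W_0$ and $W_1$. Each $V_\varphi$, $\varphi\in\Lambda$, is nonempty and convex, so it lies in exactly one of them. Choose $\varphi_i\in\Lambda$ with $V_{\varphi_i}\subset W_i$, and put $\varphi_t=(1-t)\varphi_0+t\varphi_1$.

For a core $K$, the set
$$R=\{(u,t)\in K\times[0,1]:(1-t)p_{\varphi_0}(u,y)+t\,p_{\varphi_1}(u,y)\le0\ \ \forall y\in A\}$$
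is compact by (K1) and projects onto $[0,1]$ by (K2). If $(u,t)\in R$, then $u\in V_{\varphi_t}$. The projections of $\{(u,t)\in R:u\in W_i\}$, $i=0,1$, are therefore disjoint nonempty compact sets covering $[0,1]$. This is impossible.

(ii) By Lemma 4.1(ii), every point of $W$ is joined to $S\subset W$ by two segments in $W$. Now apply Lemma 4.1(i).

(iii) Here $\emptyset\neq S\subset W\subset T$. Apply Lemma 4.2 with $Z=W$. □

*Remark 4.4*

(i) If $E\subset C$ and $M\ne\emptyset$, then Lemma 3.4(i) provides a core. So Theorem 4.3(i) contains [14, Theorem 4.3]. It also covers noncompact problems with $M=\emptyset$. For example, take $A=\mathbb R$, $C=\mathbb R^2_+$ and $F(x,y)=f(y)-f(x)$ with $f(x)=(x^2,(x-1)^2)$. Then $[0,1]$ is a core.

(ii) Under the hypotheses of [14], the question about efficient solutions has a short answer. Let $E\subset C$ and $F(\bar x,A)\subset C$. Then $\bar x$ belongs to all four solution sets, and
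$$F(tx+(1-t)\bar x,A)+E\subset tF(x,A)+E\subset t\,(F(x,A)+E)\qquad(0<t\le1).$$
Hence all four sets are star-shaped about $\bar x$.

Without such a point, the behavior of $\mathrm{Ef}$ depends on how $E$ meets the boundary of $C$. We say that $E\subset C$ satisfies the **face condition** if, for every $\varphi\in C^*\setminus\{0\}$,
$$E\cap\ker\varphi=\emptyset\qquad\text{or}\qquad(1,\infty)(\operatorname{cl}E\cap\ker\varphi)\subset E .$$

**Theorem 4.5** *Let $E\subset C$ have convex interior. Suppose that $F$ has a core and that, for all $x\in A$, the set $F(x,A)$ is compact and $F(x,A)+C$ is convex.*

(i) *If the face condition holds, then $\mathrm{Ef}$ is connected. If also $0\notin\operatorname{cl}E$, it is path-connected.*

(ii) *If $(1,\infty)\operatorname{cl}E\subset E$ and (4) holds, then $\mathrm{Ef}$ is contractible.*

(iii) *If $0\notin\operatorname{cl}E$ and $C$ has a base, then $\mathrm{He}$ and $\mathrm{Be}$ are path-connected. Under (4), they are contractible.*

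*Proof* First let $0\in\operatorname{cl}E$, which can occur only in (i). The second alternative of the face condition is then impossible, so $E\subset\operatorname{int}C$. By (1), $E=\operatorname{int}C$. Thus $\mathrm{Ef}=\mathrm{We}$, and Theorem 4.3(i) applies.

Now let $0\notin\operatorname{cl}E$. The set $\operatorname{cl}E$ is convex, so Lemma 4.1 applies and some $\psi$ has $\sigma(\psi)>0$. Take $\Lambda=C^*\setminus\{0\}$. We claim that
$$x\in A\setminus T\ \Longrightarrow\ -\rho w\in F(x,A)\ \text{ for some }\rho>1,\ w\in\operatorname{cl}E. \tag{5}$$
Suppose the conclusion fails. For each $\rho>1$, the set $F(x,A)+\rho\operatorname{cl}E$ is then closed and convex and misses $0$. Strict separation gives $\varphi\in C^*$ with $h(x,\varphi)<\rho\sigma(\varphi)$. Since $h(x,\psi)$ is finite, adding a small positive multiple of $\psi$ to $\varphi$ preserves this inequality and gives a weight in $\Lambda_+$. Hence $x\in T$, which proves (5).

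Lemma 4.2 with $Z=\{x\}$ shows that each $x\in T$ is joined to $S$ by a path in $\{x\}\cup S$.

(i) We have $S\subset\mathrm{Ef}$, and $S$ is path-connected. It remains to join a point $x\in\mathrm{Ef}\setminus T$ to $S$. Take $\rho$ and $w$ as in (5). By Theorem 3.1, $x\in V_\varphi$ for some $\varphi\in\Lambda$. Then
$$0\le\rho\varphi(w)\le h(x,\varphi)\le\sigma(\varphi)\le\varphi(w),$$
so $\varphi(w)=\sigma(\varphi)=0$. Since $x$ is efficient, $\rho w\notin E$. The face condition therefore gives $\varphi>0$ on $E$, and so $V_\varphi\subset\mathrm{Ef}$. Lemma 4.1(ii) now joins $x$ to $S$ within $V_\varphi\cup S\subset\mathrm{Ef}$.

(ii) By (5), $S\subset\mathrm{Ef}\subset T$. Apply Lemma 4.2 with $Z=\mathrm{Ef}$.

(iii) Fix $\chi\in B^{st}$. If $x\in V_\varphi^<$, then $x\in V_{\varphi+\varepsilon\chi}\subset\mathrm{He}$ for small $\varepsilon>0$. If $x\notin T$, then (5) gives $0\ne(1-\rho)w\in Q(x)\cap(-C)$, so $x\notin\mathrm{Be}$. Hence $S\subset\mathrm{He}\subset\mathrm{Be}\subset T$, and the conclusions follow from Lemmas 4.1(i) and 4.2. □

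We next show that the conditions on $E$ cannot be weakened. All the problems constructed below are single-valued and satisfy $F(x,y)=-F(y,x)$, so assuming monotonicity would not help. Primed letters denote the coordinates of $y$. We shall use the fact that an open or closed set which contains the midpoint of any two of its points is convex.

**Lemma 4.6** *If $D$ is not convex and $E^+\neq\{0\}$, then $\mathrm{We}$ is disconnected for some regular problem on a triangle. If also $E\subset C$ and $C$ has a base, then $\mathrm{Ef}$, $\mathrm{He}$ and $\mathrm{Be}$ are disconnected for the same problem.*

*Proof* Choose $m\notin D$ and $v$ with $m\pm v\in D$. Replacing $m$ by $m-\delta c$ with small $\delta>0$, we may assume by (1), applied to $D$, that $m\notin\operatorname{cl}D$. Choose $t_0\in(0,1)$ with $(1-t_0)m\pm v\in D$. On $A=\{(t,s):|s|\le t\le1\}$, define
$$-F(x,y)=(t'-t)\,m+\frac{st'-s't}{t_0}\,v .$$
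This map is affine in each variable, so the problem is regular.

If $x=(t_0,s)$, choose $s'\in[-1,1]$ with $|s/t_0-s'|=1$. Then $-F(x,(1,s'))$ is one of the points $(1-t_0)m\pm v\in D$. By Lemma 2.4, $\mathrm{We}$ misses the line $t=t_0$. It suffices to find solutions on both sides of this line.

Take $\varphi\in E^+\setminus\{0\}$, and let $x_1=(1,s_1)$, where $s_1\in\{-1,1\}$ satisfies $s_1\varphi(v)=-|\varphi(v)|$. Since $\varphi(m)\ge0$ and $|s'|\le t'$, we have $h(x_1,\varphi)\le0$. Thus $x_1\in\mathrm{We}$. For $x_0=(0,0)$, the set $-F(x_0,A)=[0,1]m$ misses $D$, so $x_0\in\mathrm{We}$.

Now let $E\subset C$, and choose $\varphi$ above with $\varphi\ge2$ on the base $B$. Then $x_1\in\mathrm{He}\cap\mathrm{Ef}$. Also $m\in C\setminus\operatorname{cl}E$, which gives $x_0\in\mathrm{Ef}$.

Choose an open convex balanced neighborhood $U$ of $0$ with $|\varphi|<1$ on $U$ and $(m+\varphi(m)U)\cap E=\emptyset$. If $x_0\notin\mathrm{He}$, then $z-tm=-\tau(b+u)$ for some $z\in E$, $t\in[0,1]$, $\tau>0$, $b\in B$ and $u\in U$. Applying $\varphi$ gives $\tau\le\varphi(m)$. But
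$$m-\tau u=z+\tau b+(1-t)m\in E,$$
contrary to the choice of $U$. So all four solution sets contain $x_0$ and $x_1$ and miss the line $t=t_0$. □

**Lemma 4.7** *Let $C$ have a base, and let $E\subset C$ have convex interior. If the face condition fails, then $\mathrm{Ef}$ is disconnected for some regular problem on a box in $\mathbb R^4$.*

*Proof* There are $\varphi\in C^*\setminus\{0\}$, $z\in E\cap\ker\varphi$, $w\in\operatorname{cl}E\cap\ker\varphi$ and $\rho>1$ with $\rho w\notin E$. Rescale $c$ so that $c-z\in C$. Fix $s_0\in(1/\rho,1)$ and put $N=1/(1-s_0)$. For
$$x=(s,k,t,r)\in A=[0,1]\times[-N,N]\times[0,1]\times[-1,1],$$
define
$$G(s,k;t,r)=-\big(kr+(2-s)t^2\big)c+\rho s\,w+\big(t+N(1-s)r\big)z,$$
$$-F(x,y)=G(s,k;t',r')-G(s',k';t,r).$$
The map $G$ is affine in $(s,k)$ and $C$-concave in $(t,r)$, so the problem is regular.

Let $\chi\in C^*$ with $\chi(c)=1$. Put $\beta=\chi(w)\ge0$ and $\zeta=\chi(z)\in[0,1]$. Then
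$$\max_{t',r'}\chi(G(s,k;t',r'))=\beta\rho s+|\zeta N(1-s)-k|+\frac{\zeta^2}{4(2-s)},$$
$$\min_{s',k'}\chi(G(s',k';t,r))\le\chi(G(0,\zeta N;t,r))=\zeta t-2t^2\le\frac{\zeta^2}{8}.$$
Subtracting gives
$$h(x,\chi)\ge\beta\rho s+\frac{\zeta^2s}{8(2-s)}. \tag{6}$$

*No efficient solution has $s=s_0$.* By Theorem 3.1, such a solution $x$ would satisfy $h(x,\chi)\le\sigma(\chi)\le\beta$ for some $\chi$ as above. Since $\rho s_0>1$, inequality (6) forces $\beta=\zeta=0$. Direct computation then gives $0\ge h(x,\chi)=|k|+N|r|+2t^2$, so $x=(s_0,0,0,0)$. But $-F(x,(s_0,0,0,1))=z\in E$, a contradiction.

*Some efficient solution has $s=0$.* Take $\chi\in B^{st}$ with $\chi(c)=1$. Lemma 3.4 gives $x$ with $h(x,\chi)\le0$. This point is efficient because $\chi>0$ on $E$. Since $\zeta>0$, inequality (6) gives $s=0$.

*Some efficient solution has $s=1$.* For $x=(1,0,0,0)$,
$$-F(x,y)=-(t')^2c+t'z+(1-s')\rho w .$$
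Suppose this point belongs to $E$. Applying $\varphi$ gives $t'=0$. Adding $s'\rho w\in C$ then gives $\rho w\in E$, a contradiction. Hence $x\in\mathrm{Ef}$, and $\mathrm{Ef}$ is disconnected. □

**Lemma 4.8** *Suppose that $D$ is convex, $0\in\operatorname{cl}E$, and $E^+$ contains two linearly independent functionals. Then $\mathrm{We}$ is not path-connected for some regular problem in $\mathbb R^3$. If also $E\subset C$ and $C$ has a base, the problem can be chosen so that all four solution sets coincide.*

*Proof* Take independent $\varphi_0,\varphi_1\in E^+$ with $\varphi_i(c)=1$. Under the additional assumptions, take them in $B^{st}$, which is possible because $B^{st}+C^*\subset B^{st}$. Choose $v$ with $\varphi_0(v)=0$ and $\varphi_1(v)=-1$.

Consider the following copy of the closed topologist's sine curve, which is not path-connected:
$$\Gamma=\operatorname{cl}\{(s,s^2/2,\sin(1/s)):0<s\le1\}.$$
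Put $A=\operatorname{conv}\Gamma$ and $F(x,y)=(y_1-x_1)v+(y_2-x_2)c$.

Let $\varphi\in E^+$ with $\varphi(c)=1$. Then $\inf\varphi(E)=\inf\varphi(D)=0$, so $V_\varphi$ is the set of minimizers of $\varphi(v)x_1+x_2$ on $A$. The function $\varphi(v)s+s^2/2$ has a unique minimizer $s_\varphi$ on $[0,1]$. The set $\Gamma\cap\{x_1=s_\varphi\}$ is a point or a segment, so it equals $V_\varphi$. For $\varphi=(1-s)\varphi_0+s\varphi_1$ with $s\in[0,1]$, we have $s_\varphi=s$.

Lemma 2.4 and Theorem 3.1, applied to $D$, now give $\mathrm{We}=\Gamma$. Under the additional assumptions, the weights $(1-s)\varphi_0+s\varphi_1$ belong to $B^{st}$, so $\Gamma\subset\mathrm{He}\cap\mathrm{Ef}$. □

We can now state the main result. Recall that "always" means "for every regular problem".

**Theorem 4.9** *Let $\dim Y\ge2$, let $C$ have a base $B$, and let $E\subset C$ be an improvement set.*

(i) *$\mathrm{We}$ is always connected if and only if $\operatorname{int}E$ is convex. The same equivalence holds for $\mathrm{He}$ and, if $B$ is compact, for $\mathrm{Be}$.*

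(ii) *$\mathrm{Ef}$ is always connected if and only if $\operatorname{int}E$ is convex and the face condition holds.*

(iii) *Each of $\mathrm{We}$, $\mathrm{He}$ and $\mathrm{Be}$ is always path-connected if and only if $\operatorname{int}E$ is convex and $0\notin\operatorname{cl}E$. In that case $\mathrm{We}$ and $\mathrm{He}$ are always polygonally connected, and $\mathrm{He}$ and $\mathrm{Be}$ are contractible in every regular problem with metrizable $A$.*

(iv) *$\mathrm{Ef}$ is always path-connected if and only if $\operatorname{int}E$ is convex, the face condition holds, and $0\notin\operatorname{cl}E$.*

*Proof* Necessity. Here $D=\operatorname{int}E$ and $E^+=C^*$. Lemma 4.6 shows that $\operatorname{int}E$ must be convex in all four parts. Lemma 4.7 then gives the face condition in (ii) and (iv). Since $C$ is closed and pointed, $C^*$ separates the points of $Y$, and so contains two independent functionals. Lemma 4.8 therefore gives $0\notin\operatorname{cl}E$ in (iii) and (iv).

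Sufficiency. By Lemma 3.4, a regular problem has a core, and it satisfies (4) when $A$ is metrizable. Since $\operatorname{int}E$ is convex, every $F(x,\cdot)$ is nearly $E$-subconvexlike and $\operatorname{cl}\operatorname{conv}E=\operatorname{cl}E$. Apply Theorems 4.3 and 4.5. □

*Remark 4.10* Consider regular problems in the setting of Theorem 4.9.

(i) For $E=q+C$ or $E=q+(C\setminus\{0\})$ with any $q\in C\setminus\{0\}$, all four solution sets are path-connected. The error vector $q$ may lie on the boundary of $C$. By Theorem 4.5(ii), $\mathrm{Ef}$ is contractible if $A$ is metrizable.

(ii) For $C=\mathbb R^2_+$ and $E=\{z\in C:\|z\|_2\ge\varepsilon\}$ with $\varepsilon>0$, all four solution sets can be disconnected.

(iii) The face condition fails for $E=C\setminus\{0\}$. For $C=\mathbb R_+^2$, it also fails for the convex set
$$E=\{z:z_1\ge1,\ z_2>0\}\cup\{(z_1,0):z_1\ge2\}.$$
For this set, $\mathrm{We}$ is always polygonally connected, while $\mathrm{Ef}$ can be disconnected.

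For weakly efficient solutions, the assumption $E\subset C$ can be dropped. A second family of admissible improvement sets then appears.

**Theorem 4.11** *Let $E$ be any improvement set and $D=[1,\infty)\operatorname{int}E$.*

(i) *$\mathrm{We}$ is always connected if and only if $D$ or $Y\setminus D$ is convex.*

(ii) *$\mathrm{We}$ is always path-connected if and only if either $Y\setminus D$ is convex, or $D$ is convex and $0\notin\operatorname{cl}E$. In these cases it is always polygonally connected.*

*Proof* Sufficiency. By Lemma 2.4, $\mathrm{We}=\{x:-F(x,A)\subset Y\setminus D\}$. If $Y\setminus D$ is convex, this set is convex, because $F(\cdot,y)$ is $C$-concave and $(Y\setminus D)-C=Y\setminus D$. If $D$ is convex, apply Theorem 4.3 with $D$ in place of $E$.

Necessity in (i). Suppose that neither set is convex. By Lemma 4.6, we may assume that $E^+=\{0\}$. Separation then gives $0\in\operatorname{conv}D$. Write $0=\sum_{i=1}^n\lambda_ia_i$ with $a_i\in D$, $\lambda_i>0$ and $\sum\lambda_i=1$, and put
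$$L=\Big\{\sum_{i=1}^n\mu_ia_i:\ \mu_i\ge0,\ \sum_{i=1}^n\mu_i\le n+1/\lambda_1\Big\}.$$
For each $q=\sum\mu_ia_i\in L$ there is $i$ with $q-a_i\in L$. This is clear if some $\mu_i\ge1$. Otherwise, first replace every $\mu_i$ by $\mu_i+\lambda_i/\lambda_1$, and then take $i=1$.

Since $Y\setminus D$ is closed and not convex, there are $m\in D$ and $v$ with $m\pm v\notin D$. Choose $t_0\in(0,1)$ with $(1-t)m\in D$ for $0\le t\le t_0$. Consider the polytope
$$A=\{(t,s,z):0\le t\le1,\ |s|\le1-t,\ z\in tL\}.$$
Put $\ell(x)=(1-t)m+sv$ and
$$-F(x,y)=t'\ell(x)-t\,\ell(y)+N(t'z-tz').$$
Here $N\ge1/t_0$ is so large that $a_i+\ell(x)/(Nt_0)\in D$ for all $i$ and all $x\in A$. This is possible because $D$ is open and $\ell(A)$ is compact. The map $F$ is affine in each variable, so the problem is regular.

For $x=(t,s,tq)$ and $y=(1,0,q')$ with $q,q'\in L$,
$$-F(x,y)=\ell(x)+Nt(q-q').$$
If $s=0$ and $t\le t_0$, the choice $q'=q$ puts this point in $D$. If $t=t_0$, a choice $q'=q-a_i\in L$ does so. Consequently, $\mathrm{We}\cap\{t<t_0,\ s>0\}$ is open and closed in $\mathrm{We}$.

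Both points $x_\pm=(0,\pm1,0)$ are weakly efficient, since $-F(x_\pm,A)=[0,1](m\pm v)$ misses $D$. The open and closed subset above contains $x_+$ but not $x_-$. Hence $\mathrm{We}$ is disconnected.

Necessity in (ii). Suppose that $Y\setminus D$ is not convex. By (i), $D$ must be convex. If $0\in\operatorname{cl}E$, then $(0,\infty)D=D$, and separation gives
$$D=\{z:\varphi(z)>0\ \text{ for all }\varphi\in E^+\setminus\{0\}\}.$$
Since $D$ is not a half-space, $E^+$ contains two independent functionals. Lemma 4.8 then gives a regular problem in which $\mathrm{We}$ is not path-connected. □

## 5 Conclusions

The strong solution required in [14] can be replaced by a core. For regular problems with $E\subset C$, where $C$ has a base and dimension at least two, three properties of $E$ decide the outcome. Convexity of $\operatorname{int}E$ governs connectedness of the weakly and Henig efficient solution sets. Adding $0\notin\operatorname{cl}E$ characterizes path-connectedness. The face condition is exactly the extra requirement for efficient solutions.

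We have not characterized the improvement sets for which $\mathrm{We}$ or $\mathrm{Ef}$ is always contractible. Nor have we decided connectedness of $\mathrm{Be}$ when $0\in\operatorname{cl}E$ and the base is not compact. For $E\not\subset C$, our characterization covers weakly efficient solutions only.
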